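# The Learning Curve of the Optimal Hyperplane on Gaussian Inputs with a Gap Changes at $n\asymp d^{3/2}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Two kinds of exponential learning curve have been reported for large margin classification. With $n$ examples in $d$ dimensions, statistical mechanics predicts an error of roughly $\exp(-c(n/d)^2)$, while batch analysis of bounded data gives $\exp(-cn)$. We ask where one curve gives way to the other. For Gaussian inputs with a fixed gap around the true hyperplane, we find the logarithm of the expected error of the optimal hyperplane, with its leading constant, whenever $n/d\to\infty$. The statistical mechanical curve is valid for $n\ll d^{3/2}$, and there is an explicit crossover at $n\asymp d^{3/2}$. After that, the exponent has order $n^{2/3}$. It has order $n/\sqrt d$ instead if the inputs are confined to a ball of radius $R\sqrt d$, with $R>1$ fixed and $d\to\infty$. For $n\gg d^{3/2}$ we also find the minimax exponent in both models. A transductive rule attains it, and the optimal hyperplane needs asymptotically twice as many examples.

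## 1 Introduction

A linear classifier predicts the label $y\in\{-1,1\}$ of an input $x\in\mathbb R^d$ by the sign of $w^Tx$. Write $z=xy$. Given $n$ independent examples $z_1,\dots,z_n$, the optimal hyperplane $w_n$, or hard margin SVM [13], solves

$$\min_w \|w\|^2\quad\text{s.t.}\quad w^Tz_i\ge1,\quad i=1,\dots,n. \tag{1}$$

We study its expected error $\mathcal E_n=E\,P(w_n^Tz\le0)$, where $z$ is a fresh example.

For bounded data with a margin, Zhang [14] proved that a regularized version of (1) has expected error $e^{-cn}$. He was motivated by statistical mechanics, but remarked that he could not relate that framework to his own. The two give different answers. For inputs with a gap, the replica calculation of [7] yields an exponent quadratic in $n/d$, whereas Zhang's is linear in $n$. At what sample size does one description give way to the other, and what happens in between?

We answer this in the following model. Fix $\gamma>0$ and $R\in(1,\infty]$, and put $M=R\sqrt d$. Given a unit vector $u_*$, called the teacher, let $x$ be standard Gaussian conditioned on $|u_*^Tx|>\gamma$ and $\|x\|\le M$. Let $y=\operatorname{sign}(u_*^Tx)$. Then $z$ has density

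$$N^{-1}\varphi_d(z)\,\mathbf 1\{u_*^Tz>\gamma,\ \|z\|\le M\}, \tag{2}$$

where $\varphi_d$ is the standard Gaussian density and $N$ normalizes. The case $R=\infty$ is the linear Gaussian version of the model in [7], and the case $R<\infty$ meets the assumptions of [14]. All limits are taken along sequences with

$$d=d(n)\ge2,\qquad n/d\to\infty,\qquad\text{and } d\to\infty \text{ if } R<\infty. \tag{3}$$

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Put

$$p=\frac{\varphi(\gamma)}{\Phi(-\gamma)},\qquad \psi(b)=\int(b-s)_+\varphi(s)\,ds=b\Phi(b)+\varphi(b).$$

Let $b_*\approx0.6388$ be the positive root of $b^3\Phi(b)=(1-b^2)\varphi(b)$, and define

$$c_1=\tfrac12\big(\gamma p\,\psi(b_*)\big)^2,\qquad c_2=\gamma p\,\psi(0),\qquad 
\Lambda(n)=\begin{cases}c_2n/M,&R<\infty,\\ \frac32(c_2n)^{2/3},&R=\infty.\end{cases} \tag{4}$$

Under (2) and (3), we prove that

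$$-\log\mathcal E_n\sim c_1(n/d)^2\quad\text{if } n\ll d^{3/2},\qquad\qquad -\log\mathcal E_n\sim\Lambda(n)\quad\text{if } n\gg d^{3/2},$$

and we compute the crossover. In the second range, the best exponent that any learning rule can guarantee for all teachers is $\Lambda(2n)$.

Section 2 reviews earlier work. Section 3 derives the learning curve from the joint law of the margin and the angle of $w_n$. Section 4 treats arbitrary learning rules, and Section 5 compares the exponents in an example.

## 2 Earlier results on learning curves with a margin

Distribution-free margin bounds decay like $1/n$. They include Vapnik's leave-one-out bound [13] and the sharp high-probability bound of Hanneke and Kontorovich [8]. In our model their order is $d/n$.

Exponential bounds for a fixed distribution appear in [14] and, under low-noise conditions, in [1, 10]. Cabannes and Vigogna [4] obtained such bounds for the hinge loss. Bousquet et al. [2] characterized the classes that admit exponential rates. These results do not identify the true exponent of (1) or its dependence on $d$.

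Statistical mechanics lets $n,d\to\infty$ with $\alpha=n/d$ fixed. Without a gap, the error of (1) is about $0.5/\alpha$ for large $\alpha$ [12]. With a gap, Dietrich, Opper and Sompolinsky [7] found $\alpha^{-3}e^{-\hat c(\gamma)\alpha^2}$. They used the replica method on a polynomial kernel with binary inputs, whose fields become Gaussian in the limit. Rigorous formulas at fixed $\alpha$ are now available for related Gaussian models [6, 11]. All these results describe typical samples. When $n/d$ grows, $\mathcal E_n$ can be dominated by exponentially rare samples, so we need large deviation estimates.

We borrow two main tools. The first is an inequality of Campi and Garatti [5] for random convex programs, which gives upper bounds of the right order. The second is a change of variables of Blaschke–Petkantschin type on the support vectors. Bürgisser, Cucker and Lotz [3] used this method to find the law of the margin for uniform points on a sphere, and Knight [9] derived related limit laws for linear programming estimators in fixed dimension. Here we also track the angle to the teacher, and estimate the resulting integrals on the exponential scale in $d$.

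## 3 The learning curve

### 3.1 Angle, margin and violation probability

Write $w_n=\hat u/\hat\kappa$ with $\|\hat u\|=1$, and let $\hat\theta$ be the angle between $\hat u$ and $u_*$. The point $\hat\kappa\hat u$ is the point of $\operatorname{conv}\{z_i\}$ nearest the origin, so $\hat\kappa\cos\hat\theta>\gamma$. For any $\kappa>0$ and any unit vector $u$ at angle $\theta>0$ to $u_*$ with $\kappa\cos\theta>\gamma$, put

$$r=\tan\theta,\qquad b=\frac{\kappa\cos\theta-\gamma}{\sin\theta},\qquad \rho=\frac{pnr}{d},\qquad V=P(u^Tz<\kappa).$$

Thus $\kappa=\gamma\sqrt{1+r^2}+br$. Hats denote the values of these quantities at $w_n$.

Let $t=u_*^Tz$, and let $s$ be a coordinate of $z$ orthogonal to $u_*$. On $t>\gamma$, the pair $(t,s)$ has density $N^{-1}\varphi(t)\varphi(s)Q(t^2+s^2)$, where $Q(v)=P(\chi^2_{d-2}\le M^2-v)$. Under (3), $N\to\Phi(-\gamma)$ and $Q\to1$ locally uniformly. Define

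$$\operatorname{err}(r)=P(t+rs\le0),\qquad U(c,r)=P\big(t-\gamma<r(c-s)\big).$$

Both are nondecreasing in each argument. We have $\mathcal E_n=E\operatorname{err}(\hat r)$ and

$$V=U\big(b\sqrt{1+r^2}+\gamma r,\ r\big)\ge U(b,r). \tag{5}$$

Substituting $t=\gamma+r\tau$ and using dominated convergence gives

$$U(c,r)\sim p\,r\,\psi(c)\qquad\text{as } r\to0,\text{ uniformly for bounded } c\ge0. \tag{6}$$

An error requires $s<-\gamma/r$. It certainly occurs if $t\le\gamma+r$ and $\gamma/r+1\le-s\le\gamma/r+2$. Hence

$$\frac rN\varphi(\gamma+r)\,\varphi\Big(\frac\gamma r+2\Big)\,Q\Big((\gamma+r)^2+\big(\tfrac\gamma r+2\big)^2\Big)\le\operatorname{err}(r)\le\frac1N\Phi\Big(-\frac\gamma r\Big)Q\Big(\frac{\gamma^2}{r^2}\Big). \tag{7}$$

Let $g(v)=v-1-\log v$. Define $H(v)=\frac12v^2+\frac12g(\min\{1,R^2-v^2\})$ for $0\le v<R$, and $H(v)=\infty$ for $v\ge R$. When $r\to0$, (7) and Cramér's theorem for $\chi^2$ variables give

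$$-\log\operatorname{err}(r)\sim\gamma^2/(2r^2)\qquad\text{if } R=\infty\text{ or } r\sqrt d\to\infty, \tag{8}$$

$$-d^{-1}\log\operatorname{err}(r)\to H(v)\qquad\text{if } \gamma/(r\sqrt d)\to v\in(0,\infty). \tag{9}$$

The violation probability $\hat V$ is controlled by the following result.[^1]

**Theorem 3.1 (Campi and Garatti [5])** *Minimize a continuous convex function over a closed convex subset of $\mathbb R^d$, subject to $n$ i.i.d. closed half-space constraints. Suppose that every finite set of possible constraints leaves a feasible region with nonempty interior and a unique minimizer. Let $\hat V$ be the probability that the minimizer violates a fresh constraint. Then $P(\hat V>v)\le\sum_{i=0}^d\binom ni v^i(1-v)^{n-i}$.*

This applies to (1). By continuity and the Chernoff bound,

$$P(\hat V\ge v)\le\exp\big(-d\,g(nv/d)\big)\qquad\text{for } nv\ge d. \tag{10}$$

### 3.2 The joint density of margin and angle

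For $1\le k\le d$, let $A\in\mathbb R^k$ and $G\in\mathbb R^{k\times(d-1)}$ have independent standard Gaussian entries. Put $a=A/\|A\|$ and $Y=\Pi_aG$, where $\Pi_a$ is the projection onto $a^\perp$. Let $S$ and $\eta$ be the first columns of $G$ and $Y$, and let $Y_i$ be the rows of $Y$. Let $\Delta$ be the determinant of $YY^T$ on $a^\perp$, with $\Delta=1$ if $k=1$. Reading vector inequalities coordinatewise, define

$$T_k=\frac1{(d-2)!}\,E\Big[\|a\|_1^{d-k+1}\Delta\,;\ a\ge0,\ \eta\le b,\ \max_i\|Y_i\|^2\le M^2-\kappa^2\Big].$$

Let $\omega_k=2\pi^{k/2}/\Gamma(k/2)$ be the area of the unit sphere in $\mathbb R^k$.

**Lemma 3.1** *For $n>d$, the pair $(\hat\kappa,\hat\theta)$ has density*

$$f(\kappa,\theta)=2(2\pi)^{\frac{d-1}2}\sin^{d-2}\theta\,\sum_{k=1}^d\binom nk(1-V)^{n-k}\Big(\frac{\varphi(\kappa)}N\Big)^k\kappa^{d-k}\,\frac{\omega_k}{\omega_d}\,T_k. \tag{11}$$

*Proof.* Almost surely, $\hat\kappa\hat u$ lies in the relative interior of a unique face of $\operatorname{conv}\{z_i\}$, and this face is a simplex with $k\le d$ vertices. Consider $k$ given examples, and let $\kappa u$ be the point of their affine hull nearest the origin. They form the face exactly when $\kappa u$ has positive barycentric coordinates and every other example satisfies $u^Tz\ge\kappa$. This explains the factor $\binom nk(1-V)^{n-k}$.

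Let $Z$ be the matrix with these $k$ examples as rows. Let $a>0$ be the vector of barycentric coordinates, rescaled to unit length. Then $Z$ has a unique representation

$$Z=\kappa\mathbf 1u^T+Y,\qquad Yu=0,\qquad a^TY=0,$$

with $Y$ of rank $k-1$. Differentiating, and using $\dot Yu=-Y\dot u$ and $\dot Y^Ta=-Y^T\dot a$, we obtain the four orthogonal blocks of $\dot Z$:

$$\begin{aligned}
a^T\dot Zu&=\|a\|_1\dot\kappa, & \Pi_a\dot Zu&=\dot\kappa\,\Pi_a\mathbf 1-Y\dot u,\\
\Pi_u\dot Z^Ta&=\kappa\|a\|_1\dot u-Y^T\dot a,\qquad & \Pi_a\dot Z\,\Pi_u&=\Pi_a\dot Y\Pi_u+\kappa\,\Pi_a\mathbf 1\dot u^T.
\end{aligned}$$

View $Y$ as a map from $u^\perp$ to $a^\perp$. The Jacobian of $(\kappa,u,a,Y)\mapsto Z$ is then

$$\|a\|_1\left|\det\begin{pmatrix}\kappa\|a\|_1\mathrm{Id}_{d-1}&-Y^T\\-Y&0\end{pmatrix}\right|=\kappa^{d-k}\|a\|_1^{d-k+1}\Delta .$$

On its support, the density of $Z$ equals $(\varphi(\kappa)/N)^k(2\pi)^{-(d-1)/2}$ times the standard Gaussian density of $Y$ in its $(k-1)(d-1)$ dimensional space.

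Choose the first basis vector $u'$ of $u^\perp$ so that $u_*=u\cos\theta-u'\sin\theta$. The support conditions in (2) become $\eta<b$ and $\kappa^2+\|Y_i\|^2\le M^2$. Integration over $a$ contributes $\omega_k$ times an expectation. Integration over $u$ at a fixed angle contributes $\omega_{d-1}\sin^{d-2}\theta$. Finally, $\omega_{d-1}\omega_d=2(2\pi)^{d-1}/(d-2)!$. $\square$

The size of $T_k$ is governed by

$$L(b,\mu)=\sqrt{2\pi}\,E\big[e^{\mu A_1S_1};\,A_1\ge0,\,S_1\le b\big],\qquad L(b)=\inf_{\mu\ge0}L(b,\mu).$$

For $0<b<\infty$, the function $L(b,\cdot)$ is finite and strictly convex. It has negative slope at $0$ and tends to infinity, so its minimum is attained at some $\mu>0$. Also $L(0)=0$, and $L(b)\le L(\infty,0)=\sqrt{\pi/2}$.

**Lemma 3.2** *(i) Fix $b_1\in(0,\infty)$ and $\mu\ge0$, or else $b_1=\infty$ and $\mu=0$. There is a constant $C$ such that, for all $k\le d$ and $b\le b_1$,*

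$$T_k\le \frac{C\,d^{(d-k+3)/2}}{(d-k)!}\,e^{\mu\sqrt d}\Big(\frac{L(b_1,\mu)}{\sqrt{2\pi}}\Big)^k .$$

*(ii) Fix $b_0>0$. There is a constant $C$ such that, for all large $n$, all $b\ge b_0$ and all $\kappa\le2\gamma$,*

$$T_d\ge e^{-C\sqrt d}\Big(\frac{L(b_0)}{\sqrt{2\pi}}\Big)^d .$$

*Proof.* Expand $\Delta$ by the Cauchy–Binet formula, separating the minors that use the column $\eta$. This gives

$$E[\Delta\mid A,S]=\frac{(d-2)!}{(d-k)!}\big(d-k+\|\eta\|^2\big). \tag{12}$$

Write $S=\eta+\zeta a$. Then $\zeta$ is standard Gaussian, $A^TS=\zeta\|A\|$, and $\zeta$, $\|A\|$, $(a,\eta)$ are independent.

(i) If $a\ge0$, $\eta\le b_1$ and $\zeta\le0$, then $S\le b_1$. Jensen's inequality gives $E[e^{\mu\zeta\|A\|};\zeta\le0]\ge\frac12e^{-\mu\sqrt d}$. Since $\|\eta\|\le\|S\|$,

$$E\big[d+\|\eta\|^2;\,a\ge0,\,\eta\le b_1\big]\le2e^{\mu\sqrt d}\,E\big[(d+\|S\|^2)e^{\mu A^TS};\,A\ge0,\,S\le b_1\big].$$

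By independence of the coordinates, the last expectation is at most $Cd\,(L(b_1,\mu)/\sqrt{2\pi})^k$. Now drop the norm constraint in $T_k$, and use (12) and $\|a\|_1\le\sqrt d$.

(ii) Bounded values of $d$ matter only when $R=\infty$. For these, $T_d\ge E[\|\eta\|^2;a\ge0,\eta\le b_0]>0$ suffices. So assume that $d$ is large.

Let $\mu$ minimize $L(b_0,\cdot)$. Following Cramér's method, reweight each pair $(A_i,S_i)$ by $e^{\mu A_iS_i}\mathbf 1\{A_i\ge0,S_i\le b_0\}$ and normalize. Under the new law all moments are finite, and $A_iS_i$ has mean zero. For a small constant $c>0$, consider

$$\Omega=\big\{A\ge0,\ S\le b_0,\ 0\le A^TS\le\sqrt d,\ \min(\|A\|,\|S\|)\ge c\sqrt d,\ \|S\|_\infty\le d^{1/4}\big\}.$$

By the central limit theorem, the law of large numbers and Markov's inequality, $\Omega$ has probability at least $c$ under the new law. Therefore

$$P(\Omega)\ge c\,e^{-\mu\sqrt d}\big(L(b_0)/\sqrt{2\pi}\big)^d.$$

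On $\Omega$ we have $0\le\zeta\le1/c$. It follows that $\eta\le b_0$, $\|\eta\|\ge1$ and $\|\eta\|_\infty\le2d^{1/4}$.

Condition on $(A,S)\in\Omega$. Then $\Delta=\|\eta\|^2(\det W)^2$, where $W$ is the standard Gaussian matrix of order $d-2$ obtained by projecting the other columns of $Y$ onto $\{a,\eta\}^\perp$. The variable $(\det W)^2$ is a product of independent $\chi^2_1,\dots,\chi^2_{d-2}$ variables. Its mean is $(d-2)!$ and its second moment is $(d-2)!\,d!/2$.

If $R<\infty$, the norm constraint can fail only when some row of those other columns has squared length above $(1+R^2)d/2$. Each such row is a centered Gaussian vector with covariance at most the identity, so failure has probability at most $de^{-c'd}$. By the Cauchy–Schwarz inequality, it removes at most half of the mean of $(\det W)^2$. Since $\|a\|_1\ge1$, we obtain $T_d\ge P(\Omega)/2$. $\square$

### 3.3 Large deviations of the angle

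At $\mu=1$, completing the square gives

$$L(b,1)=\int_0^\infty\Phi(b-v)\,dv=\psi(b),$$

$$\partial_\mu L(b,1)=\int_0^\infty v\big[v\Phi(b-v)-\varphi(b-v)\big]dv=\tfrac13\big[b^3\Phi(b)-(1-b^2)\varphi(b)\big].$$

The last expression is negative at $b=0$ and has derivative $b\psi(b)$. It therefore has exactly one positive zero, $b_*$. Thus $L(b)\le\psi(b)$, with equality only at $b_*$. For $b,\rho\ge0$, define

$$I(b,\rho)=\rho\psi(b)-1-\log\big(\rho L(b)\big)=g\big(\rho\psi(b)\big)+\log\frac{\psi(b)}{L(b)},\qquad J(\rho)=\inf_{b\geq 0}I(b,\rho). \tag{13}$$

Since $L$ is an infimum of continuous functions, $I$ is lower semicontinuous. Its level sets are compact, because $L$ is bounded and $\psi$ increases from $\psi(0)>0$ to infinity. Hence $J$ vanishes at $\rho_*=1/\psi(b_*)$ and is bounded away from zero outside every neighborhood of $\rho_*$.

**Proposition 3.1** *(i) Suppose that $r\to0$, that $nr/\log n\to\infty$, and that $\rho=pnr/d$ is bounded away from zero. Then for every fixed $b_0>0$,*

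$$\log P(\hat r\ge r)\ge-d\,I(b_0,\rho)-o(nr).$$

*(ii) If $\log n=o(d)$, then for every closed set $K\subset[0,\infty)$,*

$$\limsup d^{-1}\log P(\hat\rho\in K)\le-\inf_KJ.$$

*Proof.* (i) Keep only the term $k=d$ in (11). Integrate over $b\in[b_0,b_0+1/n]$ and $\tan\theta\in[r,r+1/n]$. The Jacobian of $(b,\tan\theta)\mapsto(\kappa,\theta)$ is $\sin\theta\cos\theta$, so this region has area $n^{-O(1)}$.

On the region, $\varphi(\kappa)/N\to p$, $\sin\theta\sim r$, and $V\sim pr\psi(b_0)$ by (5) and (6). Lemma 3.2(ii), the bound $\binom nd\ge(n-d)^d/d!$ and Stirling's formula give

$$\log P(\hat r\ge r)\ge d\log\frac{e\,n\,p\,rL(b_0)}d-(1+o(1))\,npr\psi(b_0)-o(1)\,d-O(\sqrt d+\log n).$$

All error terms are $o(nr)$, because $d=O(nr)$ and $\log n=o(nr)$.

(ii) Let $\kappa\le2\gamma$ and $b\le b_1$, and put $j=d-k$. In (11), use Lemma 3.2(i) together with

$$\binom nk\le\Big(\frac{en}d\Big)^d\Big(\frac dn\Big)^j,\qquad\frac{\omega_k}{\omega_d}\le d^{j/2},\qquad\varphi(\kappa)\le\varphi(\gamma).$$

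The factors depending on $j$ sum to at most $\sum_j(Cd^2/n)^j/j!=e^{o(d)}$. Therefore

$$f(\kappa,\theta)\le e^{o(d)}\,\theta^{d-2}\Big(\frac{e\,n\,p\,L(b_1,\mu)}d\Big)^de^{-(n-d)V}.$$

Integrating, and using (5), (6) and $\log n=o(d)$, we find for $0\le b_0<b_1$ and $0\le\rho_0<\rho_1<\infty$ that

$$\limsup\frac1d\log P\big(\hat\kappa\le2\gamma,\ \hat b\in[b_0,b_1],\ \hat\rho\in[\rho_0,\rho_1]\big)\le1+\log\big(\rho_1L(b_1,\mu)\big)-\rho_0\psi(b_0). \tag{14}$$

We next confine $(\hat b,\hat\rho)$ to a compact set. Say that an event has rate at least $\ell$ if its probability is at most $e^{-(\ell-o(1))d}$. Choose $\delta$ small and then $B$ large.

- The event $\hat\kappa>2\gamma$ implies $\hat V\ge P(t<2\gamma,s<0)$, which is bounded away from zero. By (10), its rate is arbitrarily large.
- The event $\{\hat\kappa\le2\gamma,\hat\rho\le\delta\}$ has rate at least $-1-\log(\delta\sqrt{\pi/2})$, by (14) with $b_1=\infty$ and $\mu=0$.
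- The events $\{\hat\rho\ge B\}$ and $\{\hat\rho\ge\delta,\hat b\ge B\}$ have rates at least $g(B\psi(0))$ and $g(\delta\psi(B))$, by (5), (6) and (10).

All these rates can be made arbitrarily large. It remains to treat the compact set $[0,B]\times(K\cap[\delta,B])$. Fix $\epsilon>0$. Each point $(b,\rho)$ of this set has a rectangular neighborhood, and a value of $\mu$, for which the right side of (14) is at most $-\min\{I(b,\rho)-\epsilon,1/\epsilon\}$. Take a finite subcover and let $\epsilon\to0$. $\square$

Far in the tail the rate is linear. If $r\to0$ and $nr/(d+\log n)\to\infty$, then

$$-\log P(\hat r\ge r)\sim p\,\psi(0)\,nr. \tag{15}$$

Indeed, $\hat r\ge r$ implies $\hat V\ge U(0,r)$, so (6) and (10) bound the probability from above. Proposition 3.1(i), with $b_0$ arbitrarily small, bounds it from below.

### 3.4 The three regimes

**Theorem 3.2** *Assume (2) and (3), and put $\sigma=\gamma pn/d^{3/2}$.*

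*(a) If $\sigma\to0$, then $-\log\mathcal E_n\sim c_1(n/d)^2$.*

*(b) If $\sigma\to\sigma_0\in(0,\infty)$, then*

$$-\frac1d\log\mathcal E_n\to F(\sigma_0):=\inf_{\rho>0}\big[J(\rho)+H(\sigma_0/\rho)\big]\in(0,\infty).$$

*(c) If $\sigma\to\infty$, then $-\log\mathcal E_n\sim\Lambda(n)$.*

*Proof.* For any grid $0=r_0<r_1<\dots<r_m$, monotonicity gives

$$\max_iP(\hat r\ge r_i)\operatorname{err}(r_i)\le\mathcal E_n\le\sum_{i=1}^mP(r_{i-1}\le\hat r\le r_i)\operatorname{err}(r_i)+P(\hat r\ge r_m). \tag{16}$$

In cases (a) and (b) we have $d\to\infty$ and $\log n=o(d)$.

(a) Put $r_\pm=(\rho_*\pm\epsilon)d/(pn)$. By Proposition 3.1(ii), there is $c>0$ such that eventually

$$\tfrac12\operatorname{err}(r_-)\le\mathcal E_n\le\operatorname{err}(r_+)+e^{-cd}.$$

By (8), $-\log\operatorname{err}(r_\pm)\sim d\sigma^2/(2(\rho_*\pm\epsilon)^2)$. This is $o(d)$, so the term $e^{-cd}$ is negligible. Let $\epsilon\to0$, and note that $d\sigma^2/(2\rho_*^2)=c_1(n/d)^2$.

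(b) The properties of $J$ show that $0<F(\sigma_0)<\infty$. The lower bound on $\mathcal E_n$ follows from (9), (16) and Proposition 3.1(i), on optimizing over $b_0$ and $\rho$.

For the upper bound, the function $\rho\mapsto\min\{H(\sigma_0/\rho),F(\sigma_0)\}$ is continuous on $[0,\infty]$ and vanishes at infinity. Choose a finite grid in $\rho$ so that this function varies by at most $\epsilon$ on each cell, including the unbounded one. By (9) and Proposition 3.1(ii), every term on the right of (16) is then at most $\exp(-(F(\sigma_0)-\epsilon-o(1))d)$.

(c) First let $R<\infty$. Then $\operatorname{err}(r)=0$ for $r\le\gamma/M$, while $\operatorname{err}((1+\epsilon)\gamma/M)\ge e^{-O(d)}$ by (9). Hence

$$e^{-O(d)}P\big(\hat r\ge(1+\epsilon)\gamma/M\big)\le\mathcal E_n\le P(\hat r\ge\gamma/M).$$

Since $d+\log n=o(n/M)$, the claim follows from (15).

Now let $R=\infty$. At $r=vn^{-1/3}$ with $v>0$ fixed, both (8) and (15) apply. Use (16) with a sufficiently long and fine grid in $v$. We obtain

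$$-n^{-2/3}\log\mathcal E_n\to\min_{v>0}\Big[p\psi(0)v+\frac{\gamma^2}{2v^2}\Big]=\tfrac32c_2^{2/3}.\qquad\square$$

For untruncated inputs, we can now say how the two frameworks are related.

**Corollary 3.1** *Let $R=\infty$ and assume (3). The expected error satisfies $-\log\mathcal E_n\sim c_1(n/d)^2$ if and only if $n=o(d^{3/2})$. The error of the computed hyperplane satisfies $-\log\operatorname{err}(\hat r)\sim c_1(n/d)^2$ in probability whenever $\log n=o(d)$.*

*Proof.* Taking $b=b_*$ in (13) gives $F(\sigma_0)\le g(\rho/\rho_*)+\sigma_0^2/(2\rho^2)$ for every $\rho$. The right side has negative derivative at $\rho_*$, so $F(\sigma_0)<\sigma_0^2/(2\rho_*^2)$. Thus the formula of (a) fails in case (b). It also fails in case (c), where $n^{2/3}=o((n/d)^2)$. Passing to subsequences proves the first claim. The second follows from Proposition 3.1(ii) and (8). $\square$

## 4 The best possible exponent

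Could another method keep following the quadratic exponent beyond $d^{3/2}$? We show that none can, although (1) can be improved by a constant factor.

Consider Vapnik's transductive rule [13] with a single test input $x$. It adds $x$ to the training set with each label in turn, and predicts the label that leaves the larger margin. The margin of a set of points $z$ is $\max_{\|u\|\le1}\min_zu^Tz$, and we count ties as errors. The rule uses neither $\gamma$ nor $R$.

**Theorem 4.1** *Assume (2), (3) and $n/d^{3/2}\to\infty$.*

*(i) Every learning rule, even a randomized nonlinear one that knows $\gamma$ and $R$, has expected error at least $e^{-(1+o(1))\Lambda(2n)}$ for some teacher, which may depend on $n$.*

*(ii) The transductive rule has expected error at most $e^{-(1-o(1))\Lambda(2n)}$ for every teacher.*

*Proof.* (i) We use Le Cam's two-point method. Take teachers $u_\pm=(\sqrt{1-q^2},\pm q,0,\dots,0)$ with $q\to0$. The angle between them has tangent $r\sim2q$.

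Under either teacher, $(x,y)$ has density $\varphi_d(x)/(2N)$ on its support. The two laws therefore have common mass

$$1-P\big(t+rs<\gamma\sqrt{1+r^2}\big)\ge1-U(\gamma r,r).$$

By (6), the two training sets can be coupled to coincide with probability at least $\exp(-(2+o(1))p\psi(0)nq)$.

Consider the inputs of norm at most $M$ whose first coordinate lies in $(-q,q)$ and whose second lies in $(\gamma/q+1,\gamma/q+2)$. They belong to both supports and receive opposite labels. Their probability is at least the left side of (7) evaluated at $q$. The sum of the two expected errors is at least this probability times the coupling probability.

If $R<\infty$, take $q=(1+\epsilon)\gamma/M$. The resulting exponent is at most $(1+\epsilon+o(1))\,2c_2n/M+O(d)$, and we let $\epsilon\to0$. If $R=\infty$, take $q=vn^{-1/3}$. The exponent is at most $[2p\psi(0)v+\gamma^2/(2v^2)+o(1)]\,n^{2/3}$, and the best $v$ gives $\Lambda(2n)$.

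(ii) Condition on the test example $z$, and fix $\epsilon\in(0,1)$. The correct label leaves a margin of at least $\gamma$. If the rule errs, so does the wrong label. In that case some $u$ with $\|u\|\le1$ satisfies $u^Tz\le-\gamma$ and $u^Tz_i\ge\gamma$ for all $i$.

Let $\tilde u$ solve

$$\min_u\ u^Tz+\epsilon\gamma\|u\|^2\quad\text{s.t.}\quad\|u\|\le1,\quad u^Tz_i\ge\gamma,\quad i=1,\dots,n.$$

The objective is strictly convex, and $(1-\delta)u_*$ is an interior feasible point for small $\delta$. Hence Theorem 3.1 and (10) apply to this program.

If the rule errs, then $\tilde u^Tz\le-(1-\epsilon)\gamma$, and the same holds for $\bar u=\tilde u/\|\tilde u\|$. The angle $\theta$ between $\bar u$ and $u_*$ then satisfies

$$\theta\ge\|\bar u-u_*\|\ge(2-\epsilon)\gamma/\|z\|.$$

The violation probability of $\tilde u$ is at least $P(\bar u^Tz'<\gamma)$, where $z'$ is a fresh example. This is at least $U(0,\tan\theta)$ if $\theta<\pi/2$, and at least $1/2$ otherwise. In both cases it is at least $U(0,\theta)$.

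By (6) and (10), whenever $K\to\infty$ and $n/(Kd)\to\infty$,

$$\sup_{\|z\|\le K}P(\text{error}\mid z)\le\exp\big(-(2-\epsilon-o(1))\,c_2n/K\big).$$

For $R<\infty$, take $K=M$. For $R=\infty$, Gaussian concentration and $\sqrt d=o(n^{1/3})$ give

$$P(\|z\|\ge vn^{1/3})\le\exp\big(-(v^2/2-o(1))n^{2/3}\big).$$

Summing over a long and fine grid in $v$, the exponent divided by $n^{2/3}$ is asymptotically at least

$$\min_{v>0}\Big[\frac{v^2}2+\frac{(2-\epsilon)c_2}v\Big]=\tfrac32\big((2-\epsilon)c_2\big)^{2/3}.$$

In both cases, let $\epsilon\to0$. $\square$

## 5 Example

We compare these exponents with the bound of [14] for the soft margin estimator with parameter $\lambda$. That bound has exponent at most $n\lambda^2\gamma(\lambda)^2/(32M^4)$. Here $\gamma(\lambda)$ is the essential infimum of $w_*(\lambda)^Tz$, and $w_*(\lambda)$ is the population solution.

In our model $w_*(\lambda)$ is parallel to $u_*$ by symmetry. Its first order condition gives $\lambda\|w_*(\lambda)\|\le Et$, and $Et\to p$. For every $\lambda$, the guaranteed exponent is thus at most $(1+o(1))\gamma^2p^2n/(32R^4d^2)$.

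**Example 5.1** Let $\gamma=1$, $R=2$ and $n=d^2$, with $d\to\infty$. Then $p\approx1.525$, and the leading terms are as follows.

| Source | Exponent |
|---|---|
| Bound of [14], for any $\lambda$ | less than $0.005$ |
| Optimal hyperplane, Theorem 3.2(c) | $0.304\,d^{3/2}$ |
| Minimax rule, Theorem 4.1 | $0.608\,d^{3/2}$ |
| Extrapolation of $c_1(n/d)^2$ | $0.739\,d^2$ |

The earlier bound is still vacuous at this sample size, while the extrapolated curve promises more than any rule can guarantee. $\square$

The constant $b_*$ can be checked against the physics literature. Proposition 3.1 gives the typical angle $d/(np\psi(b_*))$. Put $\gamma=0$ formally, so that the error is the angle divided by $\pi$. This gives $d/(n\sqrt{2\pi}\,\psi(b_*))\approx0.50049\,d/n$, in agreement with the replica value $0.500489$ in [7].

## 6 Conclusion

For Gaussian inputs with a fixed gap and $n/d\to\infty$, the statistical mechanical and batch descriptions are two ends of one learning curve. Below $n\asymp d^{3/2}$, typical training sets determine the exponent of the expected error. Above it, rare training sets that tilt the hyperplane determine the exponent. Only then does the norm bound matter: it separates exponential decay from decay with exponent $n^{2/3}$. In the same range, the optimal hyperplane is less efficient than a minimax rule by a factor of two in sample size.

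Our constants depend on the Gaussian form of the inputs, and we have not determined polynomial prefactors. The minimax exponent for $n=O(d^{3/2})$ remains open.

## Footnotes

[^1]: The theorem in [5] has a linear objective, and its sum ends at $d-1$. Adding one variable that bounds a convex objective from above gives the form stated here.
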